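\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Union-Closed Relaxations of Relative Coobservability:
Characterization and Limits of Effective Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relative observability implies observability, is closed under set unions, and
has regular supremal sublanguages when the data are regular. We determine when
its decentralized version, relative coobservability, can be relaxed to a
condition with the corresponding three properties. Consider a conjunctive
architecture in which every supervisor observes at least two uncontrollable
events. We prove that such a relaxation exists for all regular plants if and
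only if one can assign to each controllable event an alphabet, lying between
the observable alphabets of two of its supervisors (possibly the same one), so
that the assigned alphabets form a chain. Given such a chain, we obtain a
relaxation whose supremal controllable sublanguages are effectively
computable. Otherwise there is a regular plant on which \emph{every}
union-closed relaxation, computable or not, has a nonregular supremal
sublanguage for some regular prefix-closed specification. The proof rests on a
characterization of all union-closed families of coobservable languages. Under
the same assumptions we also obtain an exact criterion for relaxations of
conormality.
\end{abstract}

\section{Introduction}

Observability \cite{LinWon88,CDFV88} is not preserved by unions, so supervisor
synthesis under partial observation commonly works with a stronger condition
that is. The classical choice is normality. Cai, Zhang and Wonham introduced
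the weaker \emph{relative observability} \cite{CZW15}. In \cite{CZW16a} they
characterized its supremal sublanguage as a fixpoint, and showed that for
regular data this language is regular and effectively computable. Relative
observability thus has three properties: it implies observability, it is
closed under unions, and its supremal operator preserves regularity.

For decentralized control, the same three properties have been sought with
coobservability \cite{RudWon92} in place of observability. The union-closed
conditions proposed include conormality \cite{RudWon92}, weak conormality
\cite{TakUsh02}, strong local observability \cite{TKU05}, and \emph{relative
coobservability} \cite{CZW16b}, each weaker than the one before. The third
property is the delicate one. Nor would its failure for a particular condition
settle the matter, because a further relaxation might restore it.

In this paper we treat all relaxations of relative coobservability at once. A
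relaxation is a union-closed family of coobservable languages that contains
the controllable and relatively coobservable ones. It may depend on the plant
and the ambient language in any way, and need not have a finite description,
but one family must serve for all specifications within the ambient language.
We call it regular if the supremal member of the family within each regular
specification is regular.

Our main result, Theorem~\ref{thm:main}, concerns conjunctive architectures in
which every supervisor observes at least two uncontrollable events. It states
that regular relaxations exist for all regular plants exactly when the
architecture has an \emph{interpolating chain}. This is a finite condition on
the observable and controllable alphabets. It is strictly weaker than
requiring that the controllable events be covered by supervisors with nested
observations. When it holds, we give an explicit relaxation that is
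effectively computable. When it fails, no redefinition of the condition and no
change of algorithm can produce finite automata for all the supremal
sublanguages.

The main work is to prove necessity. We first show that closure under unions
forces each disabled transition to have a responsible supervisor, which does
not depend on the specification. We then regard the choice of responsible
supervisors as the moves of an opponent in an infinite game, and show that
without an interpolating chain this opponent can be defeated. Finally we
construct a plant on which defeat implies nonregularity.

The closest earlier results are the following. The existence of nonblocking
decentralized supervisors is undecidable \cite{Tri04,Thi05}; see \cite{Yin26}
for recent results on other fusion rules. Chains of lookalike histories are
known to simulate computations in the study of common knowledge
\cite{Mey98,BerBog15}. Those results concern a fixed problem, whereas ours
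quantifies over all relaxations and already holds for prefix-closed
specifications. Hierarchical information is the known boundary of decidability
in distributed reactive synthesis \cite{PnuRos90,KupVar01,FinSch05}, and our
computability proof adapts the standard method of that area. The recursion in
our game follows the usual one for Rabin and Streett games \cite{Zie98}, and
our plant uses the familiar device of sharing a bit as a parity.

Section~\ref{sec:char} characterizes union-closed families and introduces
interpolating chains. Section~\ref{sec:reg} proves the main result.
Section~\ref{sec:conorm} treats conormality and examines what happens without
closure under unions. Examples are given in Section~\ref{sec:ex} and
conclusions in Section~\ref{sec:concl}.

\section{Characterizations of Union-Closed Coobservability} \label{sec:char}

This section recalls the two coobservability concepts, describes all
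union-closed families of coobservable languages, and singles out the families
that we shall compute with.

\subsection{Coobservability and Relative Coobservability}

Let $\Sigma$ be a finite event set and $I$ a finite set of supervisors. An
\emph{architecture} specifies for each $i\in I$ the observable events
$\Sigma_{o,i}$ and the controllable events $\Sigma_{c,i}$. Put
\[
\Sigma_c:=\bigcup_{i\in I}\Sigma_{c,i},\qquad \Sigma_u:=\Sigma-\Sigma_c,\qquad
I(\sigma):=\{i\in I \mid \sigma\in\Sigma_{c,i}\},
\]
and write $j\preceq i$ if $\Sigma_{o,j}\subseteq\Sigma_{o,i}$. The prefix
closure of a language $N$ is $\overline N$, and $N$ is \emph{closed} if
$N=\overline N$. For $\Delta\subseteq\Sigma$, let $P_\Delta$ be the natural
projection that erases the events outside $\Delta$. In the spirit of the
operator $D$ of \cite{CZW16a}, define
\[
D_\Delta(N):=\{s'\sigma \mid s'\in\Sigma^*,\ \sigma\in\Sigma,\
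(\exists s)\ s\sigma\in N \ \&\ P_\Delta s=P_\Delta s'\}.
\]
This operator commutes with unions, and $\Delta'\subseteq\Delta$ implies
$D_\Delta(N)\subseteq D_{\Delta'}(N)$. For $\Delta=\Sigma_{o,i}$ we write
$P_i$ and $D_i$.

The plant is given by its marked behavior $M\subseteq\Sigma^*$, and
$C\subseteq M$ is the ambient language. A language $K\subseteq M$ is
\emph{controllable} if
$\overline K\Sigma_u\cap\overline M\subseteq\overline K$. It is
\emph{coobservable}, always meant in the conjunctive sense \cite{RudWon92}, if
for all $s\in\overline K$ and $\sigma\in\Sigma_c$,
\[
s\sigma\in\overline M-\overline K\ \Rightarrow\
(\exists i\in I(\sigma))\ s\sigma\notin D_i(\overline K).
\]
A language $K\subseteq C$ is \emph{relatively coobservable}, or
$C$-coobservable \cite{CZW16b}, if
\[
(\forall i\in I)\quad
D_i(\overline K)\cap\overline C\Sigma_{c,i}\cap\overline M\subseteq\overline K.
\]

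A \emph{relaxation} for $(M,C)$ is a family $\F$ of sublanguages of $C$ such
that
\begin{itemize}
\item[(R1)] every member of $\F$ is coobservable;
\item[(R2)] $\F$ is closed under arbitrary unions;
\item[(R3)] $\F$ contains every controllable and $C$-coobservable sublanguage
of $C$.
\end{itemize}
For a specification $E\subseteq C$, put
\[
\sup\F(E):=\bigcup\{K\in\F \mid K\subseteq E\}.
\]
We call $\F$ \emph{regular} if $\sup\F(E)$ is a regular language for every
regular $E\subseteq C$.

\subsection{Characterization of Union-Closed Families}

\begin{prop}\label{prop:char}
Let $\F$ be a family of sublanguages of $M$. Every union of members of $\F$ is
coobservable if and only if there exist languages
$B_i\subseteq\overline M\cap\Sigma^*\Sigma_{c,i}$ $(i\in I)$ such that every
$K\in\F$ satisfies
\begin{align*}
&{\rm (i)}\ \ \overline K\Sigma_c\cap\overline M\subseteq
\overline K\cup\textstyle\bigcup_{i\in I}B_i;\\
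&{\rm (ii)}\ \ (\forall i\in I)\ D_i(\overline K)\cap B_i\subseteq\overline K.
\end{align*}
\end{prop}

One may read $B_i$ as the set of transitions for which supervisor $i$ is
responsible. Condition (ii) is the test of relative observability, applied to
those transitions only.

\emph{Proof.} (If) Conditions (i) and (ii) are preserved by unions, so it is
enough to show that they imply coobservability. Let $s\in\overline K$,
$\sigma\in\Sigma_c$, and $s\sigma\in\overline M-\overline K$. By (i),
$s\sigma\in B_i$ for some $i$, and then $i\in I(\sigma)$. By (ii),
$s\sigma\notin D_i(\overline K)$.

(Only if) For $t\in\overline M$, let $U_t$ be the union of all $K\in\F$ with
$t\notin\overline K$. Then $U_t$ is coobservable and $t\notin\overline{U_t}$.
Define
\[
B_i:=\{t\in\overline M\cap\Sigma^*\Sigma_{c,i}\mid
t\notin D_i(\overline{U_t})\}.
\]
Let $K\in\F$. If $t\in B_i-\overline K$, then $K\subseteq U_t$, and so
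$t\notin D_i(\overline K)$. This proves (ii). Next let
$t=s\sigma\in\overline M-\overline K$ with $s\in\overline K$ and
$\sigma\in\Sigma_c$. Again $K\subseteq U_t$, so $s\in\overline{U_t}$.
Coobservability of $U_t$ gives $i\in I(\sigma)$ with
$t\notin D_i(\overline{U_t})$, that is, $t\in B_i$. This proves (i).
\hfill$\square$

\subsection{Interpolating Chains}

A \emph{chain} is a family $\boldsymbol\Delta=(\Delta_\sigma)_{\sigma\in\Sigma_c}$
of subsets of $\Sigma$, any two of which are comparable by inclusion. It is
\emph{interpolating} if every $\sigma\in\Sigma_c$ satisfies
\begin{equation}\label{eq:interp}
(\exists\, j,i\in I(\sigma))\quad
\Sigma_{o,j}\subseteq\Delta_\sigma\subseteq\Sigma_{o,i}.
\end{equation}
Here $j=i$ is allowed. For any chain, let $\F_{\boldsymbol\Delta}$ be the
family of controllable languages $K\subseteq C$ such that
\begin{equation}\label{eq:FDelta}
(\forall\sigma\in\Sigma_c)\quad
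D_{\Delta_\sigma}(\overline K)\cap\overline C\sigma\cap\overline M
\subseteq\overline K.
\end{equation}

\begin{prop}\label{prop:relax}
If $\boldsymbol\Delta$ is an interpolating chain, then
$\F_{\boldsymbol\Delta}$ is a relaxation for $(M,C)$.
\end{prop}

\emph{Proof.} Controllability and (\ref{eq:FDelta}) are preserved by unions,
which gives (R2). With $j,i$ as in (\ref{eq:interp}), we have
\[
D_i(\overline K)\subseteq D_{\Delta_\sigma}(\overline K)\subseteq
D_j(\overline K).
\]
The second inclusion gives (R3). For (R1), let $K\in\F_{\boldsymbol\Delta}$,
$s\in\overline K$, and $s\sigma\in\overline M-\overline K$. By
(\ref{eq:FDelta}), $s\sigma\notin D_{\Delta_\sigma}(\overline K)$, and the
first inclusion gives $s\sigma\notin D_i(\overline K)$. \hfill$\square$

\section{Effective Computation of $\sup\F(E)$ in the Regular Case}
\label{sec:reg}

We first record two facts from logic and our assumption on the architecture.
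The main result is then derived from two propositions, whose proofs occupy the
last two subsections.

\subsection{Preliminaries}

Regard $\Delta^*$ as a tree with one successor relation for each event of
$\Delta$. We use two facts about monadic second-order (MSO) logic.
\begin{itemize}
\item[(F1)] A subset of $\Delta^*$ is definable by an MSO formula without
parameters if and only if it is a regular language. The translations in both
directions are effective \cite{Rab69,Tho97}.
\item[(F2)] From an MSO sentence $\varphi$ one can construct an MSO sentence
$\varphi'$ such that a rooted deterministic labeled graph satisfies $\varphi'$
if and only if its unfolding from the root satisfies $\varphi$
\cite{CouWal98}.
\end{itemize}
Let $\Delta'\subseteq\Delta$. Add to each node of $\Delta'^*$ a selfloop for
every event of $\Delta-\Delta'$. The resulting graph unfolds to $\Delta^*$,
with $s$ a copy of the node $P_{\Delta'}s$. Hence (F2) converts a formula
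$\varphi(Y_1,\dots,Y_r)$ over $\Delta^*$ into a formula over $\Delta'^*$ that
holds of $X_1,\dots,X_r$ exactly when $\varphi$ holds of their inverse images
under $P_{\Delta'}$. We call this formula the \emph{narrowing} of $\varphi$ to
$\Delta'$.

Our negative results use the following assumption. Section~\ref{sec:ex} shows
that it cannot simply be omitted.
\begin{itemize}
\item[(A)] Every supervisor observes at least two uncontrollable events.
\end{itemize}
These events may differ from one supervisor to another; in particular the
observable alphabets may be disjoint.

\subsection{Main Result}

\begin{prop}\label{prop:pos}
Let $\boldsymbol\Delta$ be a chain and let $E\subseteq C\subseteq M$ be
regular. Then $\sup\F_{\boldsymbol\Delta}(E)$ is regular, and an automaton for
it can be constructed from automata for $M$, $C$ and $E$.
\end{prop}

\begin{prop}\label{prop:neg}
Suppose that the architecture satisfies {\rm (A)} and has no interpolating
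chain. Then there are closed regular languages $M$ and
$E_0,E_1,\ldots\subseteq M$ with the following property. For every relaxation
$\F$ for $(M,M)$, at least one of the languages $\sup\F(E_m)$ is not regular.
\end{prop}

\begin{theorem}\label{thm:main}
For a conjunctive architecture satisfying {\rm (A)}, the following are
equivalent.
\begin{itemize}
\item[(a)] The architecture has an interpolating chain.
\item[(b)] For all regular $C\subseteq M$ there is a regular relaxation $\F$
whose members are controllable, and $\sup\F(E)$ is effectively computable from
automata for $M$, $C$ and $E$.
\item[(c)] For every closed regular $M$ there is a relaxation $\F$ for $(M,M)$
such that $\sup\F(E)$ is regular for every closed regular $E\subseteq M$.
\end{itemize}
\end{theorem}

\emph{Proof.} Propositions~\ref{prop:relax} and~\ref{prop:pos} give
(a)$\Rightarrow$(b). Clearly (b)$\Rightarrow$(c), and
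Proposition~\ref{prop:neg} gives (c)$\Rightarrow$(a). \hfill$\square$

Thus, under (A) and without an interpolating chain, no iteration of
regularity-preserving operators can converge finitely to $\sup\F(E)$ for all
regular data, whichever relaxation is chosen. This rules out a general
decentralized counterpart of the convergence theorem in \cite{CZW16a}. The
family of all $C$-coobservable languages is itself a relaxation. Hence the
assertion in \cite[Section~III]{CZW16b}, that Algorithm~1 there always
terminates with the supremal relatively coobservable sublanguage, does not
hold for these architectures.

\subsection{Effective Computability for a Chain}

\emph{Proof of Proposition~\ref{prop:pos}.} List
$\Sigma_c=\{\sigma_1,\dots,\sigma_r\}$ so that, with
$\Delta_k:=\Delta_{\sigma_k}$,
\[
\Delta_0:=\Sigma\supseteq\Delta_1\supseteq\dots\supseteq\Delta_r.
\]
For $k\le l$ and $X_l\subseteq\Delta_l^*$, write
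$X_l^{(k)}:=\{s\in\Delta_k^*\mid P_{\Delta_l}s\in X_l\}$. Call a tuple
$(X_0,\dots,X_r)$ with $X_k\subseteq\Delta_k^*$ \emph{admissible} if $X_0$ is
a controllable sublanguage of $E$ and, for all $k\geq1$ and all
$s\in\overline C$ with $s\sigma_k\in\overline M$,
\[
s\sigma_k\in\overline{X_0}\ \Leftrightarrow\ s\in X_k^{(0)}.
\]
The first component of an admissible tuple satisfies (\ref{eq:FDelta}).
Conversely, every $K\in\F_{\boldsymbol\Delta}$ with $K\subseteq E$ is such a
first component: take $X_k=\{P_{\Delta_k}s\mid s\sigma_k\in\overline K\}$ for
$k\ge1$. Admissibility is preserved by componentwise unions. So there is a
greatest admissible tuple $(\hat X_0,\dots,\hat X_r)$, and
$\hat X_0=\sup\F_{\boldsymbol\Delta}(E)$.

We construct MSO formulas $\varphi_k(Y_k,\dots,Y_r)$ over $\Delta_k^*$ such
that
\[
\varphi_k(X_k^{(k)},\dots,X_r^{(k)})\ \Leftrightarrow\
(X_k,\dots,X_r)\mbox{ is the tail of an admissible tuple.}
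\]
For $k=0$, write out the definition of admissibility, using (F1) for the
regular languages $M$, $C$ and $E$. Given $\varphi_k$, take for
$\varphi_{k+1}$ the narrowing of $(\exists Y_k)\,\varphi_k$ to $\Delta_{k+1}$.

Since the tuple $(\hat X_0,\dots,\hat X_r)$ is admissible and greatest,
\[
\hat X_k=\bigcup\big\{X\subseteq\Delta_k^*\ \big|\
\varphi_k(X,\hat X_{k+1}^{(k)},\dots,\hat X_r^{(k)})\big\}.
\]
Once automata for $\hat X_{k+1},\dots,\hat X_r$ are known, (F1) turns this
equation into an MSO definition of $\hat X_k$ without parameters, and then
into an automaton. Taking $k=r,r-1,\dots,0$ completes the proof.
\hfill$\square$

The specification $E$ need not be closed, so this covers nonblocking control.
To obtain in addition $\overline K\cap M=K$, first replace $E$ by
$E'=E-(M-E)\Sigma^*$, which satisfies $\overline{E'}\cap M=E'$. For
$K=\sup\F_{\boldsymbol\Delta}(E')$, the language $\overline K\cap M$ then lies
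in $E'$ and has the same closure as $K$, so it equals $K$.

\subsection{Nonregularity in the Absence of a Chain} \label{subsec:neg}

The proof of Proposition~\ref{prop:neg} needs a game, a plant, and four
lemmas.

\emph{The game.} In round $k=1,2,\dots$ we choose an event
$\sigma_k\in\Sigma_c$, and an opponent answers with a supervisor
$i_k\in I(\sigma_k)$. We \emph{win} an infinite play if there exist $m\ge0$
and a nonempty $J\subseteq I$ such that
\begin{itemize}
\item[(W1)] $I(\sigma_k)\subseteq J$ for all $k>m$;
\item[(W2)] for each $j\in J$ there are infinitely many $k$ with
$j\not\preceq i_k$.
\end{itemize}
Winning is unaffected by adding finitely many rounds at the start of a play.

\begin{lem}\label{lem:game}
If there is no interpolating chain, then we have a winning strategy.
\end{lem}

\emph{Proof.} For $\Gamma\subseteq\Sigma_c$ and $\Theta\subseteq\Sigma$, call
$(\Gamma,\Theta)$ \emph{solvable} if there are pairwise comparable alphabets
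$\Delta_\sigma\supseteq\Theta$ $(\sigma\in\Gamma)$ satisfying
(\ref{eq:interp}). We prove the following by induction on $|\Gamma|$: if
$(\Gamma,\Theta)$ is not solvable, then some strategy using only events of
$\Gamma$ wins every play in which all answers $i$ satisfy
$\Theta\subseteq\Sigma_{o,i}$. The lemma is the case $(\Sigma_c,\emptyset)$.

For $\Gamma=\emptyset$ the pair is solvable and there is nothing to prove.
Otherwise the strategy runs cyclically through \emph{phases}, one for each
pair $(\sigma,j)$ with $\sigma\in\Gamma$ and $j\in I(\sigma)$. Phase
$(\sigma,j)$ ends as soon as an answer $i$ with $j\not\preceq i$ is received.
Its first move is $\sigma$. If the answer $i$ to this move does not end the
phase, then $\Theta':=\Theta\cup\Sigma_{o,j}$ satisfies
\[
\Sigma_{o,j}\subseteq\Theta'\subseteq\Sigma_{o,i}.
\]
In that case $(\Gamma-\{\sigma\},\Theta')$ is not solvable, since adding
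$\Delta_\sigma:=\Theta'$ to a solution would solve $(\Gamma,\Theta)$. For the
rest of the phase, follow the strategy for $(\Gamma-\{\sigma\},\Theta')$ given
by induction, started afresh.

If some phase never ends, all its answers observe $\Theta'$, and we win by
induction. If every phase ends, we win with $m=0$ and
$J=\bigcup_{\sigma\in\Gamma}I(\sigma)$. \hfill$\square$

\emph{The plant.} The construction below, including
Lemmas~\ref{lem:decode}--\ref{lem:pump}, uses only (A) and
$\Sigma_c\neq\emptyset$. The plant first writes a tape, of which each
supervisor sees a part, and then executes a sequence of controllable events.

Let $\theta\in\Sigma_u^*$ list every uncontrollable event exactly once. A
\emph{cell} is a string $x\theta$ with \emph{content}
$x\in\Sigma\cup\{\epsilon\}$. A \emph{frame} has a \emph{kind}
$\kappa\in\{0\}\cup\Sigma_c$ and consists of a header followed by a body. Each
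of these is a concatenation of cells, taken in a fixed order.
\begin{itemize}
\item The header $h(\kappa)$ has one cell for each pair
$(\kappa',b)\in(\{0\}\cup\Sigma_c)\times\Sigma_u$. Its content is $b$ if
$\kappa'=\kappa$, and $\epsilon$ otherwise.
\item The body of a frame of kind $\sigma\in\Sigma_c$ is the cell
$\sigma\theta$.
\item The body of a frame of kind $0$ has one cell for each triple $(J,j,a)$
with $j\in J\subseteq I$ and $a\in\Sigma_{o,j}$. Its content may be $a$ or
$\epsilon$. Such a frame is called a \emph{column}.
\end{itemize}
A pair $(J,j)$ with $j\in J\subseteq I$ is a \emph{track} of \emph{group} $J$.
Let $T$ be the number of tracks. The \emph{bit} of track $(J,j)$ in a column
is the number, modulo 2, of cells $(J,j,a)$ with nonempty content. Thus
supervisor $j$ sees everything that determines this bit. On the other hand, if
$j\not\preceq i$, then the bit can be flipped without changing what $i$ sees:
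change the cell $(J,j,a)$ for one $a\in\Sigma_{o,j}-\Sigma_{o,i}$.

A concatenation of columns writes a binary word on each track. It is a
\emph{tape} if
\begin{itemize}
\item[(T1)] each track reads $1^x0^z1^y$ for some $x,z,y\ge1$, in which case
$(x,y)$ is the \emph{value} of the track;
\item[(T2)] the values of any two tracks of the same group are equal or differ
by $\pm(1,1)$.
\end{itemize}
Condition (T2) says that the two words are equal, or that one arises from the
other by changing its first and its last 0 to 1. So the set $W$ of tapes is
regular. By (T2), $x-y$ is the same for all tracks of a group $J$; call it the
\emph{offset} $\delta_J(w)$ of the tape $w$.

For $w\in W$ and $u=\sigma_1\cdots\sigma_n\in\Sigma_c^+$, put
\[
\langle w,u\rangle:=w\,h(\sigma_1)\sigma_1\theta\,
h(\sigma_2)\sigma_2\theta\cdots h(\sigma_n)\sigma_n .
\]
The plant is the closed regular language
\begin{equation}\label{eq:M}
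M:=\overline{\{\langle w,u\rangle\mid w\in W,\ u\in\Sigma_c^+\}}.
\end{equation}

\begin{lem}\label{lem:decode}
Let $i\in I$.
\begin{itemize}
\item[1)] If $w,w'\in W$, $P_iw=P_iw'$ and $i\in J$, then
$\delta_J(w)=\delta_J(w')$.
\item[2)] Let $s\sigma,s'\sigma'\in M$ with $\sigma,\sigma'\in\Sigma_c$ and
$P_is=P_is'$. Then either both strings lie in $\overline W$, or
$s\sigma=\langle w,u\rangle$ and $s'\sigma'=\langle w',u\rangle$ for the same
$u$ and for tapes with $P_iw=P_iw'$.
\end{itemize}
\end{lem}

\emph{Proof.} Put $\theta_i=P_i\theta$. If $\theta_i$ were a prefix of
$a\theta_i$ for an event $a$, it would be a power of $a$, contrary to (A).
Hence none of the strings $x\theta_i$, $x\in\Sigma_{o,i}\cup\{\epsilon\}$, is
a prefix of another. The projection of a concatenation of cells therefore
determines the number of cells and the projection of each content. This gives
1), because it determines the word on track $(J,i)$.

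A controllable event occurs only as the content of a cell in a body. So in 2),
$s$ and $s'$ are concatenations of equally many cells, with the same projected
contents. Read them from the left. All headers have the same number of cells.
The projected contents of a header determine its kind, since $i$ observes some
event of $\Sigma_u$, and the kind determines the number of cells in the body.
By induction, the frames of the two strings are aligned and have the same
kinds, up to and including the frames containing $\sigma$ and $\sigma'$. If
that last kind is $0$, both strings lie in $\overline W$. Otherwise the second
alternative holds. \hfill$\square$

The same reading, without projection, shows that $\langle w,u\rangle$
determines $(w,u)$ and does not lie in $\overline W$. It also shows that the
prefixes of $\langle w,u\rangle$ having this form are the strings
$\langle w,u'\rangle$ with $u'$ a nonempty prefix of $u$.

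Let $Y\subseteq W\times\Sigma_c^+$ be closed under replacing $u$ by a nonempty
prefix, and put
\[
M[Y]:=M-\{\langle w,u\rangle\mid(w,u)\notin Y\}\,\Sigma^*.
\]
Then $M[Y]$ is closed and controllable, it contains $\overline W$, and it
contains $\langle w,u\rangle$ exactly when $(w,u)\in Y$. For $m\ge0$, let
$R_m$ be the set of tapes in which each track has a value of the form $(v,v)$
with $v\le m+1$. For $m\geq 0$ and nonempty $J\subseteq I$, define, with
$u=\sigma_1\cdots\sigma_n$,
\begin{align*}
E_m&:=M[\{(w,u)\mid n\le m\mbox{ or }w\notin R_m\}],\\
Z_m&:=M[\{(w,u)\mid n\le m\}],\\
G_{J,m}&:=M[\{(w,u)\mid n\le m,\mbox{ or }\delta_J(w)\ne0\mbox{ and }
I(\sigma_k)\subseteq J\mbox{ for }m<k\le n\}].
\end{align*}
The languages $R_m$ and $E_m$ are regular. All offsets vanish on $R_m$, so
$G_{J,m}\subseteq E_m$.

\begin{lem}\label{lem:base}
The languages $Z_m$ and $G_{J,m}$ are $M$-coobservable.
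\end{lem}

\emph{Proof.} Let $N$ be one of them, and suppose that $s\sigma\in N$,
$s'\sigma\in M$, $i\in I(\sigma)$ and $P_is=P_is'$. We must show that
$s'\sigma\in N$. This is clear if $s'\sigma\in\overline W$. Otherwise
Lemma~\ref{lem:decode} gives $s\sigma=\langle w,u\rangle$ and
$s'\sigma=\langle w',u\rangle$ with $P_iw=P_iw'$. If $|u|\le m$, again
$s'\sigma\in N$. If $|u|>m$, then $N=G_{J,m}$ and $i\in I(\sigma)\subseteq J$.
Hence $\delta_J(w')=\delta_J(w)\ne0$, and $s'\sigma\in N$. \hfill$\square$

The next lemma says that a finite automaton cannot recognize a zero offset
when the values in the group are large.

\begin{lem}\label{lem:pump}
Let $\mathbf A$ be a complete deterministic automaton over $\Sigma$ with at
most $n$ states, where $n\ge2$. Let $w$ be a tape in which each track has a
value of the form $(v,v)$, with $v\ge(T+1)n$ on every track of group $J$. Then
there is a tape $w'$ with $\delta_J(w')\ne0$ that reaches the same state of
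$\mathbf A$ as $w$.
\end{lem}

\emph{Proof.} The first $(T+1)n$ columns lie in the left half of $w$. There
each track changes its bit at most once. So among these columns there are $n$
consecutive ones on which every track is constant. Two of the $n+1$ boundaries
of these $n$ columns are reached in the same state of $\mathbf A$. Obtain $w'$
by repeating once the $p\ge1$ columns between those two boundaries. Then $w'$
and $w$ reach the same state.

In the left half of $w$, two tracks of the same group differ in at most one
column. Since $n\ge2$, they carry the same bit in the repeated columns. If that
bit is 1, all values in the group increase by $(p,0)$; if it is 0, none of
them changes. Thus $w'$ is a tape. For group $J$ the bit is 1, so
$\delta_J(w')=p$. \hfill$\square$

\emph{Moving the tape.} We now let a sequence of supervisors $i_1,i_2,\dots$
act on tapes with $\ell$ columns. Start from a tape $w_0$ in which all values
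are $(1,1)$. Suppose that $w_{k-1}\in R_{k-1}$ has been constructed and that
$2k+2<\ell$. Let $c_{k-1}(J)$ be the least $v$ such that $(v,v)$ is a value in
group $J$. To form $w_k$, increase by $(1,1)$ the value of each track $(J,j)$
such that
\[
\mbox{its value is }(c_{k-1}(J),c_{k-1}(J))\quad\mbox{and}\quad
j\not\preceq i_k.
\]
This means flipping two bits of the track, which we do by changing cells whose
event $i_k$ does not observe. Only least values are increased, so (T2) is
preserved, and $2k+2<\ell$ ensures (T1). Consequently
\begin{equation}\label{eq:move}
w_k\in R_k,\qquad P_{i_k}w_k=P_{i_k}w_{k-1}.
\end{equation}
The values of the tracks in $w_k$ depend only on $i_1,\dots,i_k$, and not on
$\ell$. The nondecreasing numbers $c_k(J)$ are therefore defined along any
infinite sequence of supervisors, and
\begin{equation}\label{eq:grow}
\mbox{(W2) for }J\quad\Rightarrow\quad c_k(J)\to\infty.
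\end{equation}
Indeed, if $c_k(J)$ were eventually equal to $c$, then by (W2) each track of
group $J$ with value $(c,c)$ would later be increased, a contradiction.

\emph{Proof of Proposition~\ref{prop:neg}.} Take $M$ and $E_m$ as above. Let
$\F$ be a relaxation for $(M,M)$, and suppose for a contradiction that every
$S_m:=\sup\F(E_m)$ is regular. Let $\mathbf A_m$ be a complete deterministic
automaton for $\overline{S_m}$ with at most $n_m$ states, $n_m\ge2$. By (R3)
and Lemma~\ref{lem:base}, the languages $Z_m$ and $G_{J,m}$ belong to $\F$.
Hence
\begin{equation}\label{eq:sandwich}
G_{J,m}\subseteq\overline{S_m}\subseteq E_m\qquad\mbox{for all }J\mbox{ and }m.
\end{equation}

1. \emph{Responsible supervisors.} Take languages $B_i$ for $\F$ as in
Proposition~\ref{prop:char}. Let $w\in W$ and $u=\sigma_1\cdots\sigma_k$. The
string $\langle w,u\rangle$ lies in $Z_{k-1}\Sigma_c$ but not in $Z_{k-1}$. By
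condition (i), we may fix $r(w,u)\in I(\sigma_k)$ with
$\langle w,u\rangle\in B_{r(w,u)}$. Condition (ii), applied to $S_m\in\F$,
gives for every $m$ and every tape $w'$
\begin{equation}\label{eq:spread}
\langle w,u\rangle\notin\overline{S_m}\ \ \&\ \ P_{r(w,u)}w'=P_{r(w,u)}w
\quad\Rightarrow\quad\langle w',u\rangle\notin\overline{S_m}.
\end{equation}
The supervisor $r(w,u)$ does not depend on $m$.

2. \emph{A finite horizon.} Fix a winning strategy from Lemma~\ref{lem:game}.
Call a finite play $(\sigma_1,i_1),\dots,(\sigma_k,i_k)$ \emph{decisive} if
there are $m<k$ and a nonempty $J\subseteq I$ such that
\begin{equation}\label{eq:decisive}
I(\sigma_l)\subseteq J\ \ (m<l\le k),\qquad c_k(J)\ge(T+1)n_m.
\end{equation}
By (W1), (W2) and (\ref{eq:grow}), every infinite play that follows the
strategy has a decisive prefix. These plays form a finitely branching tree. By
K\"onig's lemma, there is a number $H$ such that every such play has a
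decisive prefix of at most $H$ rounds. Put $\ell:=2H+3$.

3. \emph{The play.} Start from $w_0$ with $\ell$ columns. In round $k\le H$,
let the strategy choose $\sigma_k$, put $u_k:=\sigma_1\cdots\sigma_k$, and let
the opponent answer
\[
i_k:=r(w_{k-1},u_k).
\]
Then form $w_k$ from $w_{k-1}$ and $i_k$. Stop at a round $k$ at which the
play is decisive, and take $m$ and $J$ as in (\ref{eq:decisive}).

Since $w_m\in R_m$, the string $\langle w_m,u_{m+1}\rangle$ is not in $E_m$,
and hence not in $\overline{S_m}$. For $m<l\le k$, (\ref{eq:move}) and
(\ref{eq:spread}) give
\[
\langle w_{l-1},u_l\rangle\notin\overline{S_m}\quad\Rightarrow\quad
\langle w_l,u_l\rangle\notin\overline{S_m}.
\]
If $l<k$, the extension $\langle w_l,u_{l+1}\rangle$ is then outside the
closed language $\overline{S_m}$ as well. By induction,
$\langle w_k,u_k\rangle\notin\overline{S_m}$.

4. \emph{The contradiction.} By (\ref{eq:decisive}) and Lemma~\ref{lem:pump},
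some tape $w'$ with $\delta_J(w')\ne0$ reaches the same state of $\mathbf A_m$
as $w_k$. Therefore $\langle w',u_k\rangle\notin\overline{S_m}$. But
(\ref{eq:decisive}) also gives $\langle w',u_k\rangle\in G_{J,m}$, which
contradicts (\ref{eq:sandwich}). \hfill$\square$

\section{Conormality and Nonblocking Control} \label{sec:conorm}

There are two natural ways to ask for less than Theorem~\ref{thm:main} does.
One may require the family to contain only the conormal languages, or one may
give up closure under unions. We consider these in turn.

\subsection{Relaxations of Conormality}

A language $K\subseteq M$ is \emph{conormal} \cite{RudWon92} if
$P_i^{-1}P_i(\overline K)\cap\overline M=\overline K$ for every $i\in I$. Let
\[
\Sigma_p:=\Sigma_c\cap\bigcap_{i\in I}\Sigma_{o,i}
\]
be the set of controllable events that all supervisors observe.

\begin{theorem}\label{thm:conormal}
For a conjunctive architecture satisfying {\rm (A)}, the following are
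equivalent.
\begin{itemize}
\item[(a)] There is $j\in I$ such that every $\sigma\in\Sigma_p$ has a
supervisor $i\in I(\sigma)$ with $j\preceq i$.
\item[(b)] For every regular $M$ there is a union-closed family $\F$ of
coobservable sublanguages of $M$ that contains all controllable conormal ones,
and for which $\sup\F(E)$ is regular for every regular $E\subseteq M$.
\end{itemize}
When {\rm (a)} holds, $\F$ can be chosen with controllable members and with
$\sup\F(E)$ effectively computable.
\end{theorem}

\emph{Proof.} Assume (a). Let $\F$ consist of all $K\subseteq M$ such that
\[
\overline K(\Sigma-\Sigma_p)\cap\overline M\subseteq\overline K,\qquad
D_j(\overline K)\cap\Sigma^*\Sigma_p\cap\overline M\subseteq\overline K.
\]
This is the family $\F_{\boldsymbol\Delta}$ for $C=M$, with $\Sigma_p$ in the
role of $\Sigma_c$ and with every $\Delta_\sigma$ equal to $\Sigma_{o,j}$. It
is closed under unions, and Proposition~\ref{prop:pos} applies to it. Its
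members are controllable, and they are coobservable by (a). A conormal
language satisfies the second inclusion. If it is also controllable, it
satisfies the first, since $P_i(s\sigma)=P_is$ whenever
$\sigma\notin\Sigma_{o,i}$. This proves (b) and the last assertion.

Suppose that (a) fails. For each $j\in I$ choose $\tau_j\in\Sigma_p$ such that
$j\not\preceq i$ for all $i\in I(\tau_j)$. Playing the events $\tau_j$
cyclically wins the game, with $m=0$ and $J=I$. Repeat the construction of
Section~\ref{subsec:neg}, allowing only $u\in\Sigma_p^+$ in (\ref{eq:M}).

We claim that $Z_m$ and $G_{I,0}$ are now conormal. Let $N$ be one of them,
and suppose that $s\in N$, $s'\in M-N$ and $P_is=P_is'$. Then $s'$ has a
prefix $\langle w',u\rangle\notin N$. Its last event is observed by $i$, so
$s$ has a prefix with the same projection and the same last event. By
Lemma~\ref{lem:decode}, this prefix is $\langle w,u\rangle$ for a tape with
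$\delta_I(w)=\delta_I(w')$. Since it lies in $N$, so does
$\langle w',u\rangle$, a contradiction.

Hence any family $\F$ as in (b) contains all $Z_m$ and $G_{I,0}$. Steps 1--4
in the proof of Proposition~\ref{prop:neg} now apply, with $m=0$ and $J=I$ in
(\ref{eq:decisive}). They show that $\sup\F(E_0)$ is not regular, so (b)
fails. \hfill$\square$

\subsection{The Role of Closure under Unions}

For a single closed specification, one can avoid the obstruction by giving up
supremality. Let $E\subseteq C\subseteq M$ be regular, with $E$ closed.
Suppose that the supremal controllable sublanguage $E^{\uparrow}$ of $E$ is
nonempty. As in fully decentralized control \cite{KozWon95}, let each
supervisor disable whatever might leave $E^{\uparrow}$:
\[
K:=\overline M-\bigcup_{i\in I}
D_i\big((\overline C\Sigma_{c,i}\cap\overline M)-E^{\uparrow}\big)\Sigma^*.
\]
This language is regular, controllable and coobservable, and induction on
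length gives $K\subseteq E^{\uparrow}$. It contains every controllable and
$C$-coobservable $K'\subseteq E$. Indeed, if $\overline{K'}$ met one of the
sets $D_i(\cdot)$ above, then $C$-coobservability would put a string outside
$E^{\uparrow}$ into $\overline{K'}$. So closure under unions is essential in
Proposition~\ref{prop:neg}.

For nonblocking control, even this alternative can fail.

\begin{prop}\label{prop:nb}
Assume {\rm (A)}. Suppose that $\Sigma_{o,1}$ and $\Sigma_{o,2}$ are
incomparable, and that there are events $\alpha\notin\Sigma_{o,2}$ and
$\beta\notin\Sigma_{o,1}$ with $I(\alpha)=\{1\}$ and $I(\beta)=\{2\}$. Then
there are regular $C\subseteq M$ such that no regular coobservable sublanguage
of $C$ contains the supremal controllable and $C$-coobservable sublanguage of
$C$.
\end{prop}

\emph{Proof.} Use the tapes of Section~\ref{subsec:neg}. Put $h=h(\alpha)$,
$J=\{1,2\}$, $Q=\{\alpha\beta,\beta\alpha\}$, and
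\[
M:=\overline{Wh}\cup WhQ,\qquad C:=M-R_0hQ,\qquad
K_0:=\overline{Wh}\cup\{w\in W\mid\delta_J(w)\ne0\}hQ.
\]
Then $K_0\subseteq C$ is controllable. After $wh$, supervisor 1 sees $P_1(wh)$
whenever $\alpha$ is possible, and supervisor 2 sees $P_2(wh)$ whenever
$\beta$ is possible. By Lemma~\ref{lem:decode}, each of these observations
determines $\delta_J(w)$, and differs from any observation that precedes a
controllable event inside a tape. Hence $K_0$ is $C$-coobservable.

Let $K$ be coobservable with $K_0\subseteq K\subseteq C$. Call a tape $w$
\emph{live} if $wh\alpha\in\overline K$. In that case
$wh\alpha\beta\in\overline K$, as this is the only extension of $wh\alpha$ in
$M$. Since $I(\beta)=\{2\}$ and $Wh\subseteq K$, coobservability gives
$w'h\beta\in\overline K$ for every tape $w'$ with $P_2w'=P_2w$. In the same
way $w'h\beta\alpha\in\overline K$, and every tape $w''$ with
$P_1w''=P_1w'$ is live. So tapes with the same projection under $P_1$, or
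under $P_2$, are either both live or both not live.

The tape $w_0\in R_0$ is not live. Move it by the sequence of supervisors
$1,2,1,2,\dots$, which satisfies (W2) for $J$. By (\ref{eq:move}), none of the
tapes $w_k$ is live. By (\ref{eq:grow}), $c_k(J)$ becomes arbitrarily large
for suitable $k$ and $\ell$. If $K$ were regular, Lemma~\ref{lem:pump} applied
to an automaton for $\overline K$ would give a tape with nonzero offset
$\delta_J$ that is not live. This contradicts $K_0\subseteq K$.
\hfill$\square$

\section{Examples} \label{sec:ex}

We first apply the criterion to two supervisors, and then show with four
supervisors how it differs from nestedness of observations.

\subsection{Two Supervisors}

If $\Sigma_{o,1}$ and $\Sigma_{o,2}$ are comparable, an interpolating chain
exists. If they are not, (\ref{eq:interp}) forces each $\Delta_\sigma$ to be
one of the two, and in a chain all must be the same one. Thus, under (A),
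regular relaxations exist for all regular plants exactly when the observations
are nested or one supervisor controls all of $\Sigma_c$.

To see that (A) cannot be omitted, let $\Sigma=\{\alpha,\beta\}$, with
$\Sigma_{o,1}=\Sigma_{c,1}=\{\alpha\}$ and
$\Sigma_{o,2}=\Sigma_{c,2}=\{\beta\}$. There is no interpolating chain. Let
$K\ne\emptyset$ be coobservable, and let $p,q\le\infty$ be the suprema of the
numbers of occurrences of $\alpha$ and of $\beta$ in its strings. By induction
on length, $\overline K$ consists of all strings of $\overline M$ with at most
$p$ occurrences of $\alpha$ and at most $q$ of $\beta$. So $\overline K$ is
regular whenever $M$ is. The supremal $C$-coobservable sublanguage $K$ of a
regular $E$ equals $\overline K\cap E$, and is therefore regular.

\subsection{Four Supervisors}

Let $\Sigma_c=\{\alpha,\beta,\gamma\}$, with
\[
I(\alpha)=\{1\},\qquad I(\beta)=\{2,3\},\qquad I(\gamma)=\{2,4\}.
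\]
All supervisors observe two common uncontrollable events, which we omit from
the notation. In addition, they observe
\[
\Sigma_{o,1}=\{a\},\quad\Sigma_{o,2}=\{b\},\quad
\Sigma_{o,3}=\{a,c\},\quad\Sigma_{o,4}=\{a,d\}.
\]
Any two of the controllable events can be given to supervisors with nested
observations. Nevertheless there is no interpolating chain:
$\Delta_\alpha=\{a\}$ forces $\Delta_\beta=\{a,c\}$ and
$\Delta_\gamma=\{a,d\}$. A winning strategy alternates $\beta$ and $\gamma$,
and inserts $\alpha$ after each answer 2. It wins with $J=I$ if that answer
occurs infinitely often, and with $J=\{2,3,4\}$ otherwise.

Now let supervisors 3 and 4 observe $b$ as well. It is still impossible to
choose one supervisor for each controllable event so that their observations
are nested. However,
\[
\Delta_\alpha=\{a\},\qquad\Delta_\beta=\Delta_\gamma=\{a,b\}
\]
is an interpolating chain, although no supervisor has the alphabet $\{a,b\}$.
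By Theorem~\ref{thm:main}, this change of sensors takes us from an
architecture that has no regular relaxation on some plant to one that has an
effectively computable relaxation on every regular plant.

\section{Conclusions} \label{sec:concl}

For conjunctive architectures in which each supervisor observes at least two
uncontrollable events, interpolating chains determine exactly when relative
coobservability has, on every regular plant, a union-closed relaxation with
regular supremal sublanguages. When a chain exists, such a relaxation is also
effectively computable. A simpler criterion settles the same question for
conormality.

Two questions are left open. The algorithm of Proposition~\ref{prop:pos}
passes through MSO logic once for each alphabet of the chain, and we have not
determined the optimal complexity. Also, the necessity proof uses conjunctive
fusion, so the corresponding criteria for disjunctive and mixed architectures
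\cite{YooLaf02} with shared controllable events remain to be found.

\end{document}
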